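# On the Trajectory Tracked by the Inexact Running Krasnosel'skiĭ–Mann Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper identifies the trajectory that the running Krasnosel'skiĭ–Mann method follows when the time-varying maps are only non-expansive. Suppose that the fixed-point sets drift continuously by a finite total amount and that the total error vanishes. As the sampling interval $h$ tends to zero, the iterates then converge in norm, uniformly in time, to the solution of a sweeping process on these sets. The limit depends on neither the maps nor the relaxation parameters. The result needs no contraction, spectral gap, error bound or compactness, and it holds in every uniformly smooth Banach space. Converse results show that the hypotheses on the drift and on the norm cannot be dropped. In Hilbert spaces, for $\gamma$-Hölder drift and an error bound with exponent $\theta$, the worst-case tracking error vanishes if and only if $\gamma(1+\theta)>1$, and its exact order in $h$ is determined. To this end, Moreau's sweeping process is extended to convex sets, possibly without interior, that move with any Hölder exponent above the sharp threshold $1/2$.

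## I. Introduction and Problem Formulation

Many first-order and splitting algorithms are instances of the Krasnosel'skiĭ–Mann (KM) method. Let $\mathcal D$ be a closed convex subset of a real Banach space $X$, and let $T:\mathcal D\to\mathcal D$ be non-expansive, that is, $1$-Lipschitz. In any norm, the iterates $x_{k+1}=(1-\alpha_k)x_k+\alpha_kTx_k$ satisfy [3]

$$\|x_n-Tx_n\|\le \operatorname{diam}(\mathcal D)\Big(\sum_{k<n}\alpha_k(1-\alpha_k)\Big)^{-1/2}.\tag{1}$$

In the *running* method the map changes after every step. Simonetto [2] and Dall'Anese, Simonetto and Bernstein [1] analyzed this method in Euclidean spaces. Suppose that some sequence of fixed points moves by at most $\sigma$ per step, and that the maps are evaluated with error at most $e$. For contractions, [1] bounds the asymptotic distance to the unique fixed point by $O(\sigma+e)$. For bounded averaged maps, it bounds the mean squared residual by $O(\sigma+e)$. Later work keeps this division. Distance bounds rely on contraction or strong monotonicity [4], [5], and otherwise the guarantees concern residuals, gradients or costs [4], [6].

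A small residual does not locate the iterates. Moreover, as noted in [1], averaged maps may have many fixed-point trajectories. This leaves open whether the running method follows any one of them and, if so, which one.

To state the problem, let $T_\tau:\mathcal D\to\mathcal D$, $\tau\in[0,1]$, be non-expansive maps with nonempty fixed-point sets $C_\tau$. One KM step is taken in each sampling interval of length $h=1/N$. The task is to find a path $u$ with $u(\tau)\in C_\tau$ such that

$$\max_{0\le t\le N}\|x_t-u(th)\|\longrightarrow0\qquad(h\to0).\tag{2}$$

This paper shows that $u$ is the path that moves only when the sets push it, and then only in a normal direction (Theorem 1). Convergence is in norm, although the static KM method may converge only weakly [7]. Theorem 2 gives converses. Theorem 3 constructs the path when the drift has unbounded variation, and Theorem 4 gives the exact tracking rate.

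Two special cases are classical. For projections in a Hilbert space, the unrelaxed method is Moreau's catching-up scheme for the *sweeping process* [8], a relation pointed out in [2]. For linear evolutions, statements like (2) are *adiabatic theorems*, proved with a spectral gap by Kato [9] and without one in [10]–[12]. Theorem 1 is a nonlinear, discrete-time result that joins the two theories. In Hilbert spaces its limit is suggested by the graph convergence of $(I-T_\tau)/h$ to the normal cone of $C_\tau$ at a frozen time [13]. Beyond bounded variation, the usual existence theory for sweeping processes requires sets with nonempty interior [14], [15].

The proofs borrow three ideas: Moreau's comparison of partitions [8], the use of the approximating curve as a test point in the analysis of Halpern's method [17], and Young's thinning of partitions [18].

## II. Inexact Running Algorithm and Sweeping Trajectories

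Starting from $x_0\in C_0$, the inexact running KM method is

$$x_{t+1}=(1-\alpha_t)x_t+\alpha_t\hat T_t(x_t),\qquad \|\hat T_t(x_t)-T_{th}x_t\|\le e_t,\tag{3}$$

for $t=0,\dots,N-1$, where $\hat T_t(x_t)\in\mathcal D$. Both $\alpha_t$ and $e_t$ may depend on $h$. The method is *exact* if all $e_t=0$. Throughout, $a\in(0,1/2]$ is a fixed constant.

**Assumption 1 (Continuity).** For all but countably many $\tau$, one has $T_s\to T_\tau$ as $s\to\tau$, uniformly on bounded subsets of $\mathcal D$.

**Assumption 2 (Bounded drift).** There is a continuous nondecreasing function $\rho$ such that $\operatorname{dist}(x,C_\tau)\le\rho(\tau)-\rho(s)$ whenever $s\le\tau$ and $x\in C_s$.

When the fixed points are unique, Assumption 2 says that they form a continuous path of finite length. In general, it asks of every fixed point what [1] asks of one.

The space $X$ is *uniformly smooth* if the duality map $J:X\to X^*$, defined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is single-valued and uniformly continuous on bounded sets. Examples are Hilbert spaces (where $J=I$), $L^p$ for $1<p<\infty$, and finite-dimensional spaces with a smooth norm. Such spaces are reflexive.

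A *clock* is a continuous, strictly increasing function $\rho$ on $[0,1]$. Every continuous path of finite length is Lipschitz with respect to some clock. By reflexivity, $u'=du/d\rho$ then exists $d\rho$-almost everywhere, and $u$ is its integral.

**Definition 1.** Let $X$ be uniformly smooth. A path with $u(\tau)\in C_\tau$ for all $\tau$ is a *sweeping trajectory* if it is Lipschitz with respect to some clock $\rho$ and, for $d\rho$-almost every $\tau$,

$$\langle u'(\tau),J(u(\tau)-c)\rangle\le0\qquad\text{for all }c\in C_\tau.\tag{4}$$

The definition involves only the sets and the norm. In a Hilbert space, (4) is Moreau's inclusion $-u'\in N_{C_\tau}(u)$.

Reich's theorem [16] will be used in the following form. Let $X$ be uniformly smooth and $z\in\mathcal D$. The solution of

$$y_\lambda=\lambda z+(1-\lambda)T_\tau y_\lambda\tag{5}$$

converges in norm, as $\lambda\downarrow0$, to a point $Q_\tau z\in C_\tau$. The map $Q_\tau$ is a non-expansive retraction of $\mathcal D$ onto $C_\tau$, and

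$$\langle Q_\tau z-z,J(Q_\tau z-c)\rangle\le0\qquad\text{for all }c\in C_\tau.\tag{6}$$

In a Hilbert space, $Q_\tau$ is the metric projection.

Given a partition $\pi=\{0=\tau_0<\dots<\tau_k=1\}$ with mesh $|\pi|$, set $z_0=x_0$ and $z_i=Q_{\tau_i}z_{i-1}$. The *catching-up path* $u^\pi$ equals $z_i$ on $[\tau_i,\tau_{i+1})$, and $u^\pi(1)=z_k$.

**Proposition 1.** *Let $X$ be uniformly smooth and let Assumption 2 hold. As $|\pi|\to0$, the paths $u^\pi$ converge uniformly to a sweeping trajectory $u$ with $u(0)=x_0$ and $\|u(\tau)-u(s)\|\le2|\rho(\tau)-\rho(s)|$.*

*Proof.* See Appendix A.

## III. Convergence

Two settings are considered:

*i)* general non-expansive maps, for which the limit is identified; and,

*ii)* maps with an error bound, for which the rate is determined.

The main result concerns the first setting.

**Theorem 1.** *Let $X$ be uniformly smooth and let Assumption 1 hold. Let $u$ be a sweeping trajectory with $u(0)=x_0$; one exists under Assumption 2. Suppose that $\sum_{t<N}e_t\to0$ as $h\to0$, and that either*

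*(a) $\alpha_t\in[a,1-a]$ for all $t$; or,*

*(b) $\alpha_t=1$ for all $t$, and $u$ is absolutely continuous.*

*Then the iterates (3) satisfy (2). In particular, $u$ is the only sweeping trajectory from $x_0$.*

*Proof.* See Appendix B.

Thus all families with the same fixed-point sets lead to the same limit, although a single step of (3) need not resemble a projection. The next result shows the role of the hypotheses.

**Theorem 2.** *Consider the exact method with constant relaxation $\alpha$.*

*(i) Let $\alpha\in(0,1)$, and let $u$ be any continuous path of infinite length in $\ell_2$. There are affine non-expansive maps satisfying Assumption 1, with $C_\tau=\{u(\tau)\}$, for which $\limsup_{N\to\infty}\|x_N-u(1)\|=\infty$.*

*(ii) Let $\alpha\in(0,1)$, and suppose that the norm of $X$ is not smooth. There are two families satisfying Assumptions 1 and 2, with the same sets $C_\tau$, whose iterates from the same $x_0$ converge to different paths.*

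*(iii) For $\alpha=1$, conclusion (2) can fail on $X=\mathbb R$ under Assumptions 1 and 2 when $u$ is not absolutely continuous.*

*Proof.* See Appendix C.

Theorems 1 and 2 combine into two characterizations.

**Corollary 1.** *Consider the exact method with constant $\alpha\in(0,1)$, and families satisfying Assumption 1.*

*(i) A continuous path in $\ell_2$ is tracked for every family that has it as its unique fixed-point trajectory if and only if it has finite length.*

*(ii) In a finite-dimensional normed space, the families satisfying Assumption 2 all have a limit determined by $x_0$ and the sets $C_\tau$ if and only if the norm is smooth.*

**Remark 1.** Errors that do not vanish in total act as a motion of the sets. Define the accumulated error

$$w_t=\sum_{k<t}\alpha_k\big(\hat T_k(x_k)-T_{kh}x_k\big),$$

and let $W$ be a path with $W(th)=w_t$. Then $x_t-w_t$ follows the exact method for the maps $y\mapsto T_\tau(y+W(\tau))-W(\tau)$, whose fixed-point sets are $C_\tau-W(\tau)$.

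No rate can hold uniformly in Theorem 1. Replacing $T_\tau$ by $(1-\epsilon)I+\epsilon T_\tau$ preserves the sets and slows the method arbitrarily. Rates therefore require an error bound, such as the Hölder bound studied for static maps in [19]. In return, the sets may move more roughly.

**Assumption 3 (Hölder drift).** There are $K>0$ and $\gamma\in(0,1]$ such that $\operatorname{dist}(x,C_\tau)\le K(\tau-s)^\gamma$ whenever $s\le\tau$ and $x\in C_s$.

**Assumption 4 (Error bound).** There are $\kappa>0$ and $\theta\in(0,1]$ such that $\operatorname{dist}(x,C_\tau)\le\kappa\|x-T_\tau x\|^\theta$ for all $\tau$ and all $x\in\mathcal D$.

For $\gamma<1$ a trajectory may have infinite length, and (4) loses its meaning. The catching-up paths nevertheless converge.

**Theorem 3.** *Let $C_\tau$ be nonempty closed convex subsets of a Hilbert space that satisfy Assumption 3 with $\gamma>1/2$. Define $u^\pi$ by metric projections. There is a path $u$ with $u(\tau)\in C_\tau$ such that, for all $\pi$, $s$ and $\tau$,*

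$$\|u^\pi-u\|_\infty\le c_\gamma K|\pi|^{\gamma-1/2},\qquad \|u(\tau)-u(s)\|\le c_\gamma K|\tau-s|^\gamma,\tag{7}$$

*where $c_\gamma$ depends only on $\gamma$. For $\gamma=1/2$, the paths $u^\pi$ need not converge, even in $\mathbb R^2$.*

*Proof.* See Appendix D.

By a change of time, convergence also holds for sets that move continuously with finite $p$-variation in the Hausdorff distance, for any $p<2$. When Assumption 2 holds as well, $u$ is the trajectory of Proposition 1.

**Theorem 4.** *Let $X$ be a Hilbert space, and define*

$$\nu:=\frac{\gamma}{1+\gamma(1-\theta)}-\frac12,$$

*which is positive exactly when $\gamma(1+\theta)>1$.*

*(i) Let Assumptions 3 and 4 hold with $\nu>0$, and let $\alpha_t\in[a,1-a]$. Suppose that the path $W$ of Remark 1 satisfies $\|W(\tau)-W(s)\|\le K|\tau-s|^\gamma$. Let $u$ be the path of Theorem 3 for the sets $C_\tau-W(\tau)$. Then*

$$\max_{0\le t\le N}\|x_t-w_t-u(th)\|\le c\,h^\nu,\tag{8}$$

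*where $c$ depends only on $a,K,\kappa,\gamma,\theta$.*

*(ii) For all $\gamma,\theta\in(0,1]$ and all sufficiently small $h$, there is a family on the unit ball of $\mathbb R^3$ that satisfies Assumptions 1–4 with $K=2$ and $\kappa=5$, and for which the exact method with $\alpha_t=1/2$ has*

$$\max_{0\le t\le N}\|x_t-u(th)\|\ge h^{\max\{\nu,0\}}/400.$$

*Proof.* See Appendix E.

Part (i) is dimension-free and needs no continuity of the maps in time. Its condition on $W$ holds for linear interpolation whenever $e_t\le Kh$. For Lipschitz drift, the exact order is $h^{\theta/(4-2\theta)}$.

**Remark 2.** These results concern a finite horizon and sets that do not contract abruptly. They do not determine where the iterates land when the tracked fixed point disappears. Proposition 3 describes the motion between such events.

## IV. Examples of Applications

### A. Running forward-backward splitting

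Consider $\min_{x\in\mathbb R^m}f_\tau(x)+g(x)$, where $g$ is closed, convex and proper. Let each $f_\tau$ be convex, with $\nabla f_\tau(x)$ jointly continuous and $L$-Lipschitz in $x$. For $\lambda\in(0,2/L)$, the map $\operatorname{prox}_{\lambda g}\circ(I-\lambda\nabla f_\tau)$ is averaged [20], and its fixed points are the minimizers. Hence Theorem 1 applies whenever the solution sets satisfy Assumption 2, and the limit is the same for every step size. In the following case the assumption is automatic.

**Proposition 2.** *Let $A$ be any matrix and $b$ a continuous path of finite length. Started at a solution, the exact running forward-backward method for $\min_x\frac12\|Ax-b(\tau)\|^2+\|x\|_1$ converges in the sense of (2) to the sweeping trajectory of the solution sets.*

*Proof.* See Appendix F.

### B. Semialgebraic maps

For semialgebraic problems, no assumption on the drift is needed.

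**Proposition 3.** *Let $\mathcal D$ be a compact convex subset of Euclidean space, and let $(\tau,x)\mapsto T_\tau x$ be continuous and semialgebraic. Let $\alpha_t\in[a,1-a]$ and $\sum_te_t\to0$. There is a finite set $\Sigma\subset[0,1]$ such that every sequence $h\to0$ has a subsequence along which the iterates converge locally uniformly off $\Sigma$. The limit is a sweeping trajectory on every compact interval that avoids $\Sigma$.*

*Proof.* See Appendix F.

### C. Linear maps

Let $T_\tau$ be linear and norm-continuous on a Hilbert space. Suppose that the orthogonal projector $P(\tau)$ onto $C_\tau$ is continuously differentiable. Kato's parallel transport $\dot u=(\dot PP-P\dot P)u$ satisfies $Pu=u$ and $P\dot u=0$ [9], so it is a sweeping trajectory. For unitary maps, Theorem 1(b) is therefore a discrete-time adiabatic theorem without a gap condition.

## V. Illustrative Example

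Suppose that one unit of traffic is split over two links with Lipschitz capacities $c_1(\tau)\in[0,1]$ and $c_2=1$. The admissible flows are

$$C_\tau=\{(r,1-r):0\le r\le c_1(\tau)\}.$$

Consider any running method covered by Theorem 1 that has these fixed points, such as gradient steps on the squared constraint violations. Solving (4) gives the limit

$$r(\tau)=\min\Big\{r(0),\ \min_{s\le\tau}c_1(s)\Big\}.$$

If $c_1$ falls from $1$ to $1/4$ and then recovers, a flow that starts at $(1/2,1/2)$ ends at $(1/4,3/4)$. Neither the choice of maps nor the choice of $\alpha_t\in[a,1-a]$ removes this hysteresis.

## Appendix

Let $\varpi$ denote a nondecreasing modulus of continuity of $J$ on a ball that contains all the arguments involved. Since $2J$ is the derivative of the convex function $\|\cdot\|^2$,

$$\|p\|^2+2\langle q,Jp\rangle\le\|p+q\|^2\le\|p\|^2+2\langle q,J(p+q)\rangle.\tag{9}$$

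### A. Proof of Proposition 1

Since $Q_\tau$ is a non-expansive retraction, $\|Q_\tau z-z\|\le2\operatorname{dist}(z,C_\tau)$. Hence $\|z_i-z_{i-1}\|\le2(\rho(\tau_i)-\rho(\tau_{i-1}))$, and the paths $u^\pi$ are uniformly bounded.

Fix $s\in\pi$, $c\in C_s$ and $\tau\ge s$, and put $\delta=\rho(\tau)-\rho(s)$. For $s<\tau_i\le\tau$, the point $Q_{\tau_i}c$ lies within $2\delta$ of $c$. Applying (9), and then (6) at this point, gives

$$\|z_i-c\|^2-\|z_{i-1}-c\|^2\le2\langle z_i-z_{i-1},J(z_i-c)\rangle\le2\|z_i-z_{i-1}\|\,\varpi(2\delta).$$

Summing over $i$ yields

$$\|u^\pi(\tau)-c\|^2\le\|u^\pi(s)-c\|^2+4\delta\,\varpi(2\delta).\tag{10}$$

Let $\pi'$ refine $\pi$. Apply (10) to $\pi'$ on each interval $[\tau_i,\tau_{i+1}]$ of $\pi$, with $c=u^\pi(\tau_i)$. Replacing $c$ by $Q_{\tau_{i+1}}c$ does not increase its distance to $u^{\pi'}(\tau_{i+1})\in C_{\tau_{i+1}}$. Therefore

$$\|u^{\pi'}-u^\pi\|_\infty^2\le4(\rho(1)-\rho(0))\,\varpi\Big(2\max_i(\rho(\tau_{i+1})-\rho(\tau_i))\Big).$$

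Passing to common refinements shows that $u^\pi$ has a uniform limit $u$ as $|\pi|\to0$. Using partitions that contain $s$ and $\tau$, one obtains $u(\tau)\in C_\tau$, the stated Lipschitz bound, and (10) for $u$. By (9),

$$\langle u(\tau)-u(s),J(u(s)-c)\rangle\le2\delta\,\varpi(2\delta)\qquad(c\in C_s).$$

Divide by the increment of the clock $\rho(\tau)+\tau$ and let $\tau\downarrow s$. This gives (4) at every point of differentiability. ∎

### B. Proof of Theorem 1

By non-expansiveness, the exact and inexact iterates differ by at most $\sum_te_t$. It thus suffices to treat the exact method.

Let $\rho$ be the clock of $u$, and write $u_t=u(th)$. Since $u_t\in C_{th}$,

$$\|x_{t+1}-u_t\|\le\|x_t-u_t\|.\tag{11}$$

Hence $\|x_t-u_t\|$ is at most the length of $u$. Choose $R$, independent of $h$, with $\|x_t-u(\tau)\|\le R-1$ for all $t$ and $\tau$.

Call $\tau\in(0,1)$ *regular* if $u'(\tau)$ exists, (4) holds, and the continuity in Assumption 1 holds at $\tau$. Since $d\rho$ has no atoms, $d\rho$-almost every $\tau$ is regular.

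*Step 1: the velocity is approximated by a rescaled residual.* Fix a regular $\tau$ and $\epsilon\in(0,1)$. We claim that there are $y\in\mathcal D$ and $\mu>0$ with

$$\|y-u(\tau)\|\le\epsilon,\qquad\|\mu(y-T_\tau y)+u'(\tau)\|\le\epsilon.\tag{12}$$

For $s<\tau$, put $\delta=\rho(\tau)-\rho(s)$, $z=u(s)$ and $q=Q_\tau z$. As $s\uparrow\tau$, one has $z-u(\tau)=-\delta u'(\tau)+o(\delta)$. By (6), and then (4) with $c=q$,

$$\|q-u(\tau)\|^2\le\langle z-u(\tau),J(q-u(\tau))\rangle\le o(\delta)\,\|q-u(\tau)\|.$$

Thus $q-u(\tau)=o(\delta)$, and $(z-q)/\delta\to-u'(\tau)$. The points (5) converge to $q$ and satisfy

$$\frac{1-\lambda}{\lambda\delta}(y_\lambda-T_\tau y_\lambda)=\frac{z-y_\lambda}{\delta}.$$

Choosing first $s$ close to $\tau$, and then $\lambda$ small, proves (12).

*Step 2: a pointwise estimate.* Put $j_t=J(x_t-u_t)$ for $t\ge1$, and $j_t=0$ for $t\le0$. For $n\ge1$, define

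$$\bar j^{\,n}_t=\frac1n\sum_{i=0}^{n-1}j_{t-i},\qquad \phi_n(\tau)=\limsup_{h\to0}\big\langle-u'(\tau),\bar j^{\,n}_{\lceil\tau/h\rceil}\big\rangle_+.$$

We show that, at every regular $\tau$, $\phi_1(\tau)=0$ in case (a), and $\phi_n(\tau)\to0$ in case (b).

Let $t=\lceil\tau/h\rceil$. For fixed $i$ and small $h$, (12) gives

$$\langle-u'(\tau),j_{t-i}\rangle\le\mu\langle y-T_\tau y,J(x_{t-i}-y)\rangle+R\epsilon+\|u'(\tau)\|\varpi(2\epsilon).\tag{13}$$

In case (a), fix $k$ and run $k$ steps from $x_{t-k}$ with the frozen map $T_\tau$ and the same relaxations. By Assumption 1, the result differs from $x_t$ by $o(1)$. The part of $\mathcal D$ within distance $R$ of $u(\tau)$ is convex and invariant under $T_\tau$. So (1) bounds the residual of the frozen iteration by $2R/\sqrt{ka(1-a)}$. Since $k$ is arbitrary,

$$\|x_t-T_\tau x_t\|\to0.\tag{14}$$

Non-expansiveness now gives

$$\langle y-T_\tau y,J(x_t-y)\rangle\le\langle x_t-T_\tau x_t,J(x_t-y)\rangle\to0.$$

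Insert this in (13) and let $\epsilon\to0$ to obtain $\phi_1(\tau)=0$.

In case (b), $x_k=T_{(k-1)h}x_{k-1}$, so (9) and non-expansiveness give

$$2\langle y-T_{(k-1)h}y,J(x_k-y)\rangle\le\|x_{k-1}-y\|^2-\|x_k-y\|^2.$$

Sum over $t-n<k\le t$, and use $T_{(k-1)h}y\to T_\tau y$ together with (13). The result is

$$\phi_n(\tau)\le\frac{\mu R^2}{2n}+R\epsilon+\|u'(\tau)\|\varpi(2\epsilon).$$

Let $n\to\infty$ and then $\epsilon\to0$.

*Step 3: summation.* Let $\Delta_t=u_t-u_{t-1}=\int_{(t-1)h}^{th}u'\,d\rho$. By (9) and (11), for every $k\le N$,

$$\|x_k-u_k\|^2\le-2\sum_{t=1}^k\langle\Delta_t,j_t\rangle.\tag{15}$$

In case (a), the reverse Fatou lemma for uniformly bounded functions gives

$$\limsup_{h\to0}\max_k\|x_k-u_k\|^2\le2\int\phi_1\,d\rho=0.$$

In case (b), for each fixed $i$,

$$\Big|\sum_{t=1}^k\langle\Delta_t,j_t-j_{t-i}\rangle\Big|\le R\int_0^{1-ih}\|\dot u(s+ih)-\dot u(s)\|\,ds+Ri\max_t\|\Delta_t\|.$$

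The right-hand side tends to zero, because translations are continuous in $L^1$. Hence $j_t$ can be replaced by $\bar j^{\,n}_t$ in (15) at a cost of $o(1)$, uniformly in $k$. The limit superior is then at most $2\int\phi_n\,d\rho$, which tends to zero by dominated convergence.

This proves (2). Two sweeping trajectories from $x_0$ are limits of the same iterates in case (a), so they coincide. ∎

The proof applies equally on a subinterval $[s,s']$, provided that $x_{\lceil s/h\rceil}\to u(s)$.

### C. Proof of Theorem 2

*Part (i).* Let $\mathcal L$ be the set of norm-continuous families of linear operators $L_\tau$ such that $\|L_\tau\|\le1$ and $I-L_\tau$ is compact. It is complete in the uniform metric. Each family defines the maps

$$T_\tau x=u(\tau)+L_\tau(x-u(\tau)).$$

We show that each of the two required properties holds on a countable intersection of dense open subsets of $\mathcal L$. Baire's theorem then gives the result.

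*Uniqueness of the fixed point.* A linear contraction on a Hilbert space has the same fixed vectors as its adjoint. So $C_\tau=\{u(\tau)\}$ exactly when $I-L_\tau$ has dense range.

For $z\in\ell_2$ and $k\ge1$, consider the families with $\operatorname{dist}(z,\operatorname{ran}(I-L_\tau))<1/k$ for all $\tau$. They form an open set, by compactness of $[0,1]$. This set is dense: with $D=\operatorname{diag}(1-1/i)_{i\ge1}$, the operator $(1-\epsilon)L_\tau+\epsilon D$ strictly shortens every nonzero vector. Now intersect over $k$ and over a countable dense set of $z$.

*Divergence.* For $m\ge1$, the families with $\|x_N-u(1)\|>m$ for some $N\ge m$ form an open set. It remains to prove that this set is dense.

By compactness, any family is a uniform limit of families $PL_\tau P+I-P$, where $P$ is the orthogonal projector onto a finite-dimensional space $V$. So assume that $L_\tau$ preserves $V$ and is the identity on $V^\perp$.

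We may also assume that the projection of $u$ on $V^\perp$ has infinite length. Otherwise its projection on $V$ has infinite length. In that case, conjugate $L_\tau$ by an orthogonal map close to $I$ that moves $V$ to a space $V'$ with $V'\cap V=\{0\}$. The projector onto $V'^\perp$ is bounded below on $V$, so $V'$ has the required property.

Consequently there is a finite-dimensional $E\subset V^\perp$, with $\dim E\ge2$, such that the projection $p$ of $u$ on $E$ has an inscribed polygon longer than $m$. There is then a smooth unit vector $v(\tau)\in E$ with

$$\langle v(1),p(1)\rangle-\langle v(0),p(0)\rangle-\int_0^1\langle\dot v,p\rangle\,d\tau>m.\tag{16}$$

Indeed, let $v$ point along the successive edges of the polygon, and turn along fixed arcs during short time intervals. As these intervals shrink, the left-hand side tends to the length of the polygon, by continuity of $p$.

The operator $B=\dot vv^\top-v\dot v^\top$ is skew, and $Bv=\dot v$. Replace the identity on $E$ by $\exp(hB(\tau)/\alpha)$, which changes the family by $O(h)$. For this family and $N=1/h$, the $E$-component of the iterates obeys

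$$\xi_{t+1}=\xi_t+\big(hB(th)+O(h^2)\big)(\xi_t-p(th)).$$

This Euler scheme converges to the solution of $\dot\xi=B(\xi-p)$ with $\xi(0)=p(0)$. Along that solution, $\frac d{d\tau}\langle v,\xi\rangle=\langle\dot v,p\rangle$. Hence $\langle v(1),p(1)-\xi(1)\rangle$ equals the left-hand side of (16). For small $h$, the perturbed family therefore has $\|x_N-u(1)\|>m$, which proves density.

*Part (ii).* There are a unit vector $v$ and distinct norm-one functionals $f_1,f_2$ with $f_i(v)=1$. Choose $b$ with $f_1(b)\ne f_2(b)$, and set

$$T^i_\tau x=\tau b+f_i(x-\tau b)v.$$

Both families are non-expansive, with $C_\tau=\tau b+\mathbb Rv$. From $x_0=0$ one has $f_i(x_t)=0$ for all $t$, and thus

$$x_{t+1}=(1-\alpha)x_t+\alpha\,th\,(b-f_i(b)v).$$

The two limits are $\tau(b-f_i(b)v)$, $i=1,2$, and they differ.

*Part (iii).* Let $u$ be the Cantor function, $T_\tau x=2u(\tau)-x$, and $N=3^k$. Then

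$$x_{t+1}-u_{t+1}=-(x_t-u_t)-(u_{t+1}-u_t).$$

The increment $u_{t+1}-u_t$ is nonzero only if all ternary digits of $t$ are $0$ or $2$, and such $t$ are even. All increments therefore accumulate with the same sign, and $|x_N-u(1)|=1$. ∎

### D. Proof of Theorem 3

Let $P$ be the projection onto a closed convex set $C$. Inequality (9) and $\langle Pz-z,Pz-Py\rangle\le0$ give, for all $y$ and $z$,

$$\|Pz-y\|^2\le\|z-y\|^2+2\operatorname{dist}(z,C)\operatorname{dist}(y,C).\tag{17}$$

For a partition $\pi$ of $[s,\tau]$ and $z\in C_s$, let $S_\pi z$ be the result of the successive projections. We claim that, for every refinement $\pi'$ of $\pi$,

$$\|S_{\pi'}z-S_\pi z\|\le\frac{\sqrt2\,K}{1-2^{1/2-\gamma}}\Big(\sum_I|I|^{2\gamma}\Big)^{1/2},\tag{18}$$

where $I$ ranges over the intervals of $\pi$.

Cut each $I$ into $2^k$ equal cells, closed on the left and open on the right. Let $\pi_k$ consist of $\tau$ and the first point of $\pi'$ in each cell that meets $\pi'$. These partitions are nested, $\pi_0=\pi$, and $\pi_k=\pi'$ for large $k$.

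Passing from $\pi_k$ to $\pi_{k+1}$ adds at most one point $r$ to each cell. Its predecessor $r^-$ belongs to $\pi_k$ and lies in the same cell. At time $r^-$, both processes are in $C_{r^-}$. By (17), the additional projection onto $C_r$ increases their squared distance by at most $2K^2(2^{-k}|I|)^{2\gamma}$. Projections common to both processes do not increase it. Hence

$$\|S_{\pi_{k+1}}z-S_{\pi_k}z\|^2\le2K^2\,2^{-k(2\gamma-1)}\sum_I|I|^{2\gamma}.$$

Taking square roots and summing over $k$ proves (18).

With $\pi=\{s,\tau\}$, (18) gives $\|S_{\pi'}z-z\|=O(K(\tau-s)^\gamma)$ for every $\pi'$. Now let $\pi$ be a partition of $[0,1]$ and $\pi'$ a refinement. At the nodes of $\pi$, (18) bounds $\|u^{\pi'}-u^\pi\|$ by $O(K|\pi|^{\gamma-1/2})$. The preceding estimate extends this bound to all times. Common refinements then give a uniform limit satisfying (7). Partitions that contain $\tau$ give $u(\tau)\in C_\tau$.

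For $\gamma=1/2$, take the $\frac12$-Hölder Takagi–Landsberg function

$$\vartheta(\tau)=\sum_{k\ge0}2^{-k/2}\operatorname{dist}(2^k\tau,\mathbb Z).$$

Let $C_\tau$ be the diameter of the unit disc at angle $\vartheta(\tau)$, and let $x_0=(1,0)$. Then

$$\|u^\pi(1)\|=\prod_i\big|\cos(\vartheta(\tau_i)-\vartheta(\tau_{i-1}))\big|.$$

On the dyadic partition of level $n$, the increments of $\vartheta$ are $2^{-n}\sum_{k<n}\pm2^{k/2}$, with each sign pattern occurring once. Their squares sum to $1-2^{-n}$, so the product tends to $e^{-1/2}$.

By the intermediate value theorem, each interval with a nonzero increment can be split into $n$ parts with equal increments. On these refinements the squares sum to at most $1/n$, and the product tends to $1$. ∎

### E. Proof of Theorem 4

Put $\zeta=h^{\nu+1/2}$, so that

$$\zeta^{1+\gamma(1-\theta)}=h^\gamma.\tag{19}$$

*Part (i).* Subtract $W$ as in Remark 1. The method becomes exact, the error bound is preserved along the iterates, and $K$ is at most doubled. We keep the notation $x_t$, $T_\tau$, $C_\tau$ for the translated objects. Let $r_t=\|x_t-T_{th}x_t\|$ and $\beta=a(1-a)$, and set

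$$n=\lceil\zeta^{\theta-1}\rceil,\qquad\eta=2K(2nh)^\gamma.$$

By (19), $\eta=O(\zeta)$ and $\eta/n=O(\zeta^{2-\theta})$.

The function $y\mapsto\|x_{t+1}-y\|^2-\|x_t-y\|^2$ is affine and $2r_t$-Lipschitz. On $C_{th}$ it is at most $-\beta r_t^2$, by the standard inequality for averaged maps. Hence, whenever $\operatorname{dist}(y,C_{th})\le\eta$,

$$\|x_{t+1}-y\|^2-\|x_t-y\|^2\le-\beta r_t^2+2\eta r_t\le-\frac\beta2r_t^2+\frac{2\eta^2}\beta.\tag{20}$$

Fix $k\le N$ and let $m=\lfloor k/n\rfloor$. For $1\le i\le m$, let $t_i$ minimize $r_t$ over $(i-1)n\le t<in$. Put $t_0=0$ and $t_{m+1}=k$. Consecutive $t_i$ differ by less than $2n$. Let $y_0=x_0$, and for $1\le i\le m$ let $y_i$ be the projection of $y_{i-1}$ onto $C_{t_ih}$.

For $t_i\le t<t_{i+1}$, (20) holds with $y=y_i$. At time $t_i$, (17) and Assumption 4 give

$$\|x_{t_i}-y_i\|^2\le\|x_{t_i}-y_{i-1}\|^2+2\eta\kappa r_{t_i}^\theta.$$

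Add these inequalities and use the choice of $t_i$:

$$\|x_k-y_m\|^2\le\frac{2N\eta^2}\beta+n\sum_{i=1}^m\Big(\frac{2\kappa\eta}nr_{t_i}^\theta-\frac\beta2r_{t_i}^2\Big).$$

Maximizing over $r_{t_i}$ bounds each bracket by $O((\eta/n)^{2/(2-\theta)})=O(\zeta^2)$. Since $nm\le N$, it follows that $\|x_k-y_m\|=O(\zeta/\sqrt h)=O(h^\nu)$.

Finally, the $y_i$ are values of a catching-up path with mesh at most $2nh$. By (7),

$$\|y_m-u(kh)\|=O\big((nh)^{\gamma-1/2}+(nh)^\gamma\big)=O(\zeta/\sqrt h).$$

This proves (8).

*Part (ii).* Increasing $\gamma$ strengthens Assumption 3, so we may assume $\nu\ge0$. In the example, a segment precesses in resonance with a rotation about its own axis. Set

$$\ell=h^\nu\le1,\qquad\varphi=\sqrt h,\qquad\omega=\zeta^{1-\theta}\le1.$$

Then $\ell\varphi=\zeta$. Also $\varphi/\omega\to0$, because $\gamma(1-\theta)<1$.

Let $v$ and $v_*$ be unit vectors at angle $\varphi$, and let $R_v(\psi)$ denote the rotation by $\psi$ about $v$. Let $Z$ be the solid cylinder with axis $[-\ell v,\ell v]$ and radius $3\zeta^\theta$, and let $P_Z$ be the projection onto it. Define

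$$T_0=R_v(2\omega)P_Z,\qquad U_\tau=R_{v_*}(\omega\tau/h),\qquad T_\tau=U_\tau T_0U_\tau^{-1}.$$

These are non-expansive self-maps of the unit ball, with $C_\tau=U_\tau[-\ell v,\ell v]$. Assumptions 1 and 2 are immediate. From $x_0=\ell v$, the sweeping trajectory is $u(\tau)=\ell U_\tau v$, since its velocity is orthogonal to the segment.

*Hölder drift.* For $x\in C_s$, (19) gives

$$\operatorname{dist}(x,C_\tau)\le\zeta\min\{2,\omega(\tau-s)/h\}\le2(\tau-s)^\gamma.$$

*Error bound.* Let $r=\|x-T_0x\|\le2$, and let $d$ be the distance from $P_Zx$ to $C_0$. Since $T_0x\in Z$, the projection inequality gives

$$r^2\ge\|x-P_Zx\|^2+(2d\sin\omega)^2.$$

Thus $d\le\min\{r/\omega,3\zeta^\theta\}\le(r/\omega)^\theta(3\zeta^\theta)^{1-\theta}\le3r^\theta$. It follows that $\operatorname{dist}(x,C_0)\le r+d\le5r^\theta$.

*The iterates.* Write $U_{th}^{-1}x_t=s_tv+q_t$ with $q_t\perp v$. Since $0$ is always fixed, $|s_t|\le\ell$. Put

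$$\chi=\cos\omega,\qquad S=R_{v_*}(-\omega)R_v(\omega),\qquad b=\|Sv-v\|=2\sin\varphi\sin(\omega/2).$$

The inequality $\|e^A-e^B\|\le\|A-B\|$ for skew matrices gives $\|S-I\|\le\omega\varphi$. As long as $s_tv+q_t\in Z$,

$$s_{t+1}v+q_{t+1}=S(s_tv+\chi q_t),\tag{21}$$

and hence $\|q_{t+1}\|\le\chi\|q_t\|+\ell b$. By induction,

$$\|q_t\|\le\bar q:=\frac{\ell b}{1-\chi}=\frac{\ell\sin\varphi}{\sin(\omega/2)}\le3\zeta^\theta,$$

so (21) holds at every step.

Suppose that the tracking error never exceeds $\ell/2$, since otherwise the claim holds. Then $s_t\ge\ell/2$. The component of $Sv$ orthogonal to $v$ has norm $(1-o(1))b$; let $p$ be its unit direction. By (21), for small $h$,

$$\langle q_{t+1},p\rangle\ge\chi\langle q_t,p\rangle+(1-o(1))\frac{\ell b}2-\omega\varphi\bar q\ge\chi\langle q_t,p\rangle+\frac{\ell b}4.$$

The last step uses $\omega\varphi\bar q=O(\ell b\varphi/\omega)=o(\ell b)$. Since $N\omega^2\to\infty$, we obtain $\|q_t\|\ge(1-\chi^t)\bar q/4\ge\bar q/8$ for $t\ge N/2$.

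By (21), each step decreases $\|x_t\|^2$ by exactly $\|q_t\|^2\sin^2\omega$. For small $h$,

$$\bar q\sin\omega=2\ell\sin\varphi\cos(\omega/2)\ge\ell\sqrt h.$$

At least $N/3$ steps have $t\ge N/2$, so $\ell^2-\|x_N\|^2\ge\ell^2/192$. Since $\|u(1)\|=\ell$,

$$\|x_N-u(1)\|\ge\ell-\|x_N\|\ge\ell/384.\qquad∎$$

### F. Proofs of Propositions 2 and 3

For Proposition 2, define the closed convex function $\psi(y)=\min\{\|x\|_1:Ax=y\}$, with value $+\infty$ outside the range of $A$. All solutions at time $\tau$ have the same image $y(\tau)=\operatorname{prox}_\psi(b(\tau))$. This path is continuous and of finite length, because proximal maps are non-expansive.

The set $C_\tau$ is the solution set of the linear program $\min\{\|x\|_1:Ax=y(\tau)\}$. Where nonempty, the solution set of a linear program is Lipschitz in the Hausdorff distance as a function of the right-hand side [21]. Hence Assumption 2 holds, and Theorem 1 applies.

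For Proposition 3, consider the set-valued map $x\mapsto\{\tau:x\in C_\tau\}$, whose graph is compact and semialgebraic. By Ioffe's Sard theorem [22], the values at which such a map into $\mathbb R$ fails to be metrically regular form a finite set. Let $\Sigma$ consist of these values together with $0$ and $1$. Metric regularity and compactness give $\operatorname{dist}(x,C_\tau)\le K|\tau-s|$ for $x\in C_s$ on each compact interval that avoids $\Sigma$, with $K$ depending on the interval.

Choose a subsequence along which $x_{\lceil s/h\rceil}$ converges for every rational $s\notin\Sigma$. The proof of (14) uses only boundedness and Assumption 1, so each such limit lies in $C_s$. Now apply Proposition 1 and Theorem 1 on the intervals $[s,s']$ that avoid $\Sigma$. ∎
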